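# The price of dual-averaging sparsity in regularized online exponentially concave optimization

Claude

*Autonomous unpublished manuscript*

**Keywords:** Online learning; Exponential concavity; Sparsity; Dual averaging; Lower bound

## Abstract

The proximal online Newton step (ProxONS) has $O(d\log T)$ regret for exp-concave losses with any convex regularization, but with the penalty $\lambda\|\mathbf x\|_1$ it is observed to be less sparse than regularized dual averaging (RDA). RDA sets a coordinate to zero whenever the magnitude of its average gradient is at most $\lambda$. We study what this rule costs. Let $G$ bound the gradients and let $\alpha$ be the exp-concavity parameter. On a ball of diameter $D$ in dimension $d\ge2$, with $\alpha GD\le1/4$ and $2G/\sqrt T\le\lambda\le G/8$, every deterministic algorithm that obeys the rule has regret $\Omega(\min\{GD\sqrt T,\,G^2/(\alpha\lambda^2)\})$. We also give an algorithm that obeys the rule on any sign-symmetric domain and has polylogarithmic regret for fixed $\lambda$. Together with RDA, it matches the lower bound up to logarithmic factors when $d\le G^2/\lambda^2$. The cost persists if the threshold is lowered to $\lambda-G/(300\sqrt t)$, but disappears at $\lambda-G/\sqrt t$, where we obtain $O(d\log T)$ regret for every $\lambda$. Finally, for $\lambda$ of order $T^{-1/3}$, the exact rule forces $\Omega(T^{1/3})$ regret even for randomized algorithms on i.i.d. least-squares data.

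## 1. Introduction

In regularized online optimization, a learner picks a decision $\mathbf x_t$ from a convex set $\mathcal K\subseteq\mathbb R^d$ in each of $T$ rounds and pays $F_t(\mathbf x_t)=f_t(\mathbf x_t)+r(\mathbf x_t)$. An adversary chooses $f_t$, while the convex regularization $r$ is fixed and known. The learner aims for small regret

$$R_T=\sum_{t=1}^TF_t(\mathbf x_t)-\min_{\mathbf x\in\mathcal K}\sum_{t=1}^TF_t(\mathbf x).$$

For exp-concave $f_t$, Yang et al. [1] show that ProxONS, a proximal version of the online Newton step [2], has $O(d\log T)$ regret. Their bound does not depend on $r$.

The main reason to treat $r(\mathbf x)=\lambda\|\mathbf x\|_1$ explicitly is to obtain sparse decisions. However, ProxONS is less sparse than RDA [3] in the experiments of [1], and its authors leave the improvement of its sparsity for future work. RDA owes its sparsity to the truncation rule

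$$|\bar g_{t,i}|\le\lambda\quad\Longrightarrow\quad x_{t+1,i}=0,\tag{1}$$

where $\bar{\mathbf g}_t$ is the average of the gradients $\nabla f_s(\mathbf x_s)$ over $s\le t$. Without strong convexity, its regret guarantee is only $O(\sqrt T)$. We ask whether any algorithm can combine rule (1) with the regret bound of ProxONS.

We show that none can, and we measure the gap. To do so, we allow the threshold in (1) to be lowered to $\lambda-\kappa G/\sqrt t$. Table 1 summarizes the results. For example, take $d=2$ and $\lambda=GT^{-1/4}$. The optimal regret is then $\Theta(\sqrt T)$ for $\kappa\le1/300$, so exp-concavity gives no improvement over RDA, whereas it is $O(\log T)$ for $\kappa\ge1$.

**Table 1.** Regret under the threshold $\lambda-\kappa/\sqrt t$, on a Euclidean ball with $d\ge2$, $G=D=1$, $\alpha=1/4$ and $2/\sqrt T\le\lambda\le1/8$.

| Slack | Regret | Algorithms | Source |
|---|---|---|---|
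| no rule | $O(d\log T)$ | ProxONS | [1] |
| $\kappa=0$ | $O(\sqrt T)$ | RDA | [3] |
| $\kappa\le1/300$ | $\Omega(\lambda^{-2}\log(1+\lambda^2\sqrt T))$ | all deterministic | Theorem 1 |
| $\kappa=1$ | $O(d\log T)$ | basic DANS | Theorem 2 |
| $\kappa=0$ | $O(d\log T+\lambda^{-2}\log^3T)$ | exact DANS | Theorem 3 |
| $\kappa=0$ | $\Omega(1/\lambda)-O(1)$ if $\lambda\ge T^{-1/3}$ | all randomized, i.i.d. data | Theorem 4 |

The upper bounds come from a new method, the dual averaging Newton step (DANS). For every convex $r$, its basic version has $O(d\log T)$ regret, and each decision minimizes the linearized cumulative loss after a perturbation of the gradient sum by less than $G\sqrt t$. The constant $1$ in this radius is the best possible.

**Organization.** Section 2 discusses earlier work. Section 3 states the results, Section 4 proves them, and Section 5 lists open questions.

**Notation.** Vectors are bold, $\|\cdot\|$ is the Euclidean norm, $\|\mathbf x\|_A^2=\mathbf x^\top A\mathbf x$, and $\mathbf e_i$ is the $i$-th basis vector. We write $\mathbf g_t=\nabla f_t(\mathbf x_t)$ and $z^\pm=\max\{\pm z,0\}$. The set $\mathcal B$ is the Euclidean ball of diameter $D$ centered at the origin.

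## 2. Related work

### 2.1. Regularized online optimization

Forward backward splitting (FOBOS) [4] and RDA [3] both have $O(\sqrt T)$ regret for convex losses. With step size $\eta_t$, RDA plays

$$\mathbf x_{t+1}=\operatorname*{argmin}_{\mathbf x\in\mathcal K}\Big\{\langle\bar{\mathbf g}_t,\mathbf x\rangle+r(\mathbf x)+\frac{\|\mathbf x\|^2}{2t\eta_t}\Big\},$$

which yields (1) on sign-symmetric domains. The dual averaging form of diagonal AdaGrad [5] obeys the same rule. McMahan [6] explains why RDA is sparser than FOBOS: it keeps the whole accumulated penalty, whereas FOBOS linearizes the past penalties.

Logarithmic regret for regularized exp-concave losses is proved by Yang et al. [1], and earlier for portfolio ensembles by Uziel and El-Yaniv [7]. Like FOBOS, these methods apply one copy of $r$ per step. We know of no earlier method that combines polylogarithmic regret for general exp-concave losses with (1) or its relaxation, and of no lower bound that excludes such a method.

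Angelopoulos et al. [8] study gradient equilibrium, which requires the average gradient to vanish. They show that this property and sublinear regret do not imply each other. Theorem 2 and Proposition 1 give the rate at which a constrained, regularized form of it can coexist with logarithmic regret.

### 2.2. Regularized stochastic optimization

For i.i.d. data, Lee and Wright [9] show that RDA identifies the optimal manifold under nondegeneracy conditions. Chao and Cheng [10] analyze RDA with other threshold schedules. Flammarion and Bach [11] obtain an $O(1/T)$ rate for the averaged iterate of dual averaging on composite least squares. Theorem 4 concerns the cumulative loss of the individual iterates, which are the decisions that obey the rule.

### 2.3. Related techniques

Our lower bound lets the adversary choose the sign of a vector whose direction is prescribed. This device comes from Spencer's balancing games [12] and the curvature game of Kohn and Serfaty [13].

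DANS uses the quadratic surrogates of follow-the-approximate-leader [2], and it counts the next copy of $r$ in advance, as in optimistic composite methods [14]. Its barrier is built on the squared-distance argument of Blackwell [15]. The way the two parts are coupled is related to Cutkosky's addition of iterates [16].

## 3. Main results

### 3.1. Truncated algorithms

The first three assumptions are those of [1], with the regularity needed for minimizers to exist.

**Assumption 1.** Each $f_t$ is $\alpha$-exp-concave, that is, $\exp(-\alpha f_t)$ is concave on $\mathcal K$.

**Assumption 2.** $\|\nabla f_t(\mathbf x)\|\le G$ for all $t$ and all $\mathbf x\in\mathcal K$.

**Assumption 3.** $\mathcal K$ is compact and convex with diameter at most $D$, and $r$ is convex and continuous on $\mathcal K$.

Statements about sparsity need one more assumption.

**Assumption 4.** $r(\mathbf x)=\lambda\|\mathbf x\|_1$ with $\lambda>0$, and $\mathcal K$ is invariant under changing the sign of any coordinate.

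By convexity, such a set is also closed under setting coordinates to zero.

**Definition 1.** Let $\kappa\ge0$. An algorithm is *$\kappa$-truncated* if, on every sequence of losses satisfying Assumptions 1 and 2, for all $t\ge1$ and all $i$,

$$|\bar g_{t,i}|\le\lambda-\kappa G/\sqrt t\quad\Longrightarrow\quad x_{t+1,i}=0.$$

The definition prescribes which coordinates must vanish, in terms of the algorithm's own gradients. It does not compare the supports of two algorithms on the same data. It places no other restriction on the algorithm, which may know $T$ and store every past loss function. Since $\|\bar{\mathbf g}_t\|\le G$, a $0$-truncated algorithm uses at most $G^2/\lambda^2$ coordinates in each round after the first.

RDA is $0$-truncated. For $\lambda<G/2$, ProxONS is not $\kappa$-truncated for any $\kappa$ independent of $T$. Indeed, after any number of zero gradients, a single gradient $-(G/2)\mathbf e_1$ activates its first coordinate.

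### 3.2. Lower bound

**Theorem 1.** *There is a universal constant $c>0$ with the following property. Let $d\ge2$, $\mathcal K=\mathcal B$, $\alpha GD\le1/4$, and $r(\mathbf x)=\lambda\|\mathbf x\|_1$ with $2G/\sqrt T\le\lambda\le G/8$. For every deterministic $\kappa$-truncated algorithm with $\kappa\le1/300$, there are least-squares losses satisfying Assumptions 1 and 2 on which*

$$R_T\ge c\,\Lambda\ln\Big(1+\frac{GD\sqrt T}{\Lambda}\Big),\qquad\text{where }\Lambda=\frac{G^2}{\alpha\lambda^2}.$$

*The same bound holds on every run of a randomized $\kappa$-truncated algorithm if the adversary sees $\mathbf x_t$ before choosing $f_t$.*

**Remark 1.** If also $\lambda\le GT^{-1/4}$, the bound is $\Omega(GD\sqrt T)$, so RDA is minimax optimal among such algorithms. For fixed $\lambda$ and large $T$, the coefficient of $\log T$ must be at least of order $G^2/(\alpha\lambda^2)$, even in the plane. For ProxONS it is of order $d/\alpha$.

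### 3.3. DANS

Set $\beta=\frac12\min\{\frac1{4GD},\alpha\}$ and $\epsilon=1/(\beta D)^2$. Keeping the accumulated penalty in a Newton method does not by itself give (1), because the gradient of the quadratic surrogate shifts the vector being thresholded. We therefore evaluate the surrogate at an auxiliary point $\mathbf y$, and tie $\mathbf y$ to the decision through a function of small slope:

$$h_t(\mathbf z)=\max_{\|\mathbf v\|<G\sqrt t}\Big\{\langle\mathbf v,\mathbf z\rangle+\frac8\beta\ln\big(G^2t-\|\mathbf v\|^2\big)\Big\}.\tag{2}$$

The maximizer is unique. Hence $h_t$ is convex, even and differentiable, and its gradient is that maximizer. In particular, $\|\nabla h_t\|<G\sqrt t$ everywhere.

Given an offset $m\ge0$, a state $\boldsymbol\theta_t$ and scaled gradients $\boldsymbol\ell_s$, define

$$Q_t(\mathbf y)=\frac\beta4\Big(\epsilon\|\mathbf y-\mathbf x_1\|^2+\sum_{s<t}\langle\boldsymbol\ell_s,\mathbf y-\mathbf x_s\rangle^2\Big),$$

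$$\Psi_t(\mathbf x,\mathbf y)=-\langle\boldsymbol\theta_t,\mathbf x\rangle+(m+t)r(\mathbf x)+h_t(\mathbf x-\mathbf y)+Q_t(\mathbf y).$$

> **Algorithm 1** Dual Averaging Newton Step
>
> **Input:** offset $m\ge0$ and weights $\omega_t\ge1$.
> Set $\mathbf x_1=\mathbf y_1\in\operatorname{argmin}_{\mathcal K}r$ and $\boldsymbol\theta_1=\mathbf 0$. For $t=1,\dots,T$:
>
> 1. Play $\mathbf x_t$. Set $\boldsymbol\ell_t=\mathbf g_t/\omega_{t+1}$ and $\mathbf v_t=\nabla h_t(\mathbf x_t-\mathbf y_t)$.
> 2. Choose a correction $\mathbf a_t$ and set $\boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\mathbf a_t-\boldsymbol\ell_t$.
> 3. Let $(\mathbf x_{t+1},\mathbf y_{t+1})$ minimize $\Psi_{t+1}$ over $\mathcal K\times\mathcal K$.

Note that $(\mathbf x_1,\mathbf y_1)$ minimizes $\Psi_1$. We call the correction *admissible* if

$$\mathbf x_t\in\operatorname*{argmax}_{\mathbf x\in\mathcal K}\big\{\langle\boldsymbol\theta_t-\mathbf a_t-\mathbf v_t,\mathbf x\rangle-(m+t)r(\mathbf x)\big\}.\tag{3}$$

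By first-order optimality in $\mathbf x$, the choice $\mathbf a_t=\mathbf 0$ is always admissible. *Basic DANS* uses $m=0$, $\omega_t=1$ and $\mathbf a_t=\mathbf 0$. Let

$$B_T=\frac1{4\beta}+\frac{2d+8}{\beta}\ln(T+1).$$

**Theorem 2.** *Under Assumptions 1–3, basic DANS has $R_T\le B_T$, and in every round*

$$\mathbf x_t\in\operatorname*{argmin}_{\mathbf x\in\mathcal K}\Big\{\Big\langle\sum_{s<t}\mathbf g_s+\mathbf v_t,\mathbf x\Big\rangle+t\,r(\mathbf x)\Big\}\tag{4}$$

*with $\|\mathbf v_t\|<G\sqrt t$. If Assumption 4 also holds, it is $1$-truncated.*

No smaller universal multiple of $G\sqrt t$ can replace this radius.

**Proposition 1.** *Let $d\ge2$, $\mathcal K=\mathcal B$, $r=0$, $\alpha GD\le1/4$ and $0\le\kappa<1/(1+\alpha GD)$. Suppose a deterministic algorithm always satisfies (4) with some $\|\mathbf v_t\|\le\kappa G\sqrt t$. Then its worst-case regret under Assumptions 1 and 2 is $\Omega(GD\sqrt T)$ as $T\to\infty$, with a constant depending only on $\kappa$ and $\alpha GD$.*

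**Remark 2.** DANS stores $O(d^2)$ numbers and solves one convex problem in $2d$ variables per round. As in [1], we assume that this problem is solved exactly.

### 3.4. Regret bound under the exact rule

To enforce (1) itself, we shrink the gradients slightly, so that the true gradient sum crosses the threshold before the state does. *Exact DANS* uses

$$m=\frac{9G^2}{4\lambda^2},\qquad\tau_t=m+t,\qquad\omega_t=1+\varphi(\tau_t),\qquad\varphi(\tau)=\sqrt{\frac m\tau}\Big(1+\frac12\ln\frac\tau m\Big).$$

The function $\varphi$ decreases on $[m,\infty)$ from $\varphi(m)=1$, so $\omega_t\in[1,2]$.

Because the weights vary, a large early excursion of one sign could cancel the margin needed later for the other sign. We prevent this by moving the overflow $\mathbf n_t$ of the state into a reservoir $\boldsymbol\rho_t$, and releasing an amount $\mathbf k_t$ when the state crosses zero. Starting from $\boldsymbol\rho_0=\mathbf 0$, set

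$$n_{t,i}=\operatorname{sign}(\theta_{t,i}-v_{t,i})\,\big(|\theta_{t,i}-v_{t,i}|-\lambda\tau_t\big)^+,$$

$$k_{t,i}=\begin{cases}\operatorname{sign}(\rho_{t-1,i})\min\{|\theta_{t,i}|,\,|\rho_{t-1,i}|/\omega_t\}&\text{if }\rho_{t-1,i}\theta_{t,i}<0,\\0&\text{otherwise,}\end{cases}$$

$$\mathbf a_t=\mathbf n_t-\mathbf k_t,\qquad\boldsymbol\rho_t=\boldsymbol\rho_{t-1}+\omega_t\mathbf a_t.$$

**Theorem 3.** *Under Assumptions 1–4, exact DANS is $0$-truncated and*

$$R_T\le B_T+\frac{G^2}{\beta\lambda^2}\Big(1+\ln\Big(1+\frac{\lambda^2T}{G^2}\Big)\Big)^3.$$

**Remark 3.** Assume the conditions of Theorem 1, so that $\beta=\alpha/2$, and let $d\le G^2/\lambda^2$. Use RDA or exact DANS, whichever has the smaller bound. It follows that, for every $\kappa\le1/300$, the minimax regret of deterministic $\kappa$-truncated algorithms equals $\min\{GD\sqrt T,\,G^2/(\alpha\lambda^2)\}$ up to a factor $O(\log^3T)$.

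### 3.5. Lower bound for stochastic losses

Randomization and i.i.d. data do not remove the dependence on $\lambda$.

**Theorem 4.** *Let $d\ge2$, $G=D=1$, $\alpha=1/4$, $\mathcal K=\mathcal B$, and $r(\mathbf x)=\lambda\|\mathbf x\|_1$ with $T^{-1/3}\le\lambda\le1/8$. There is a distribution on two least-squares losses satisfying Assumptions 1 and 2 such that, on i.i.d. draws, every randomized $0$-truncated algorithm has*

$$\mathbb E[R_T]\ge\frac1{10^4\lambda}-\frac14.$$

**Remark 4.** For $\lambda=T^{-1/3}$ the bound is $\Omega(T^{1/3})$. It holds even if the algorithm knows the distribution.

## 4. Theoretical analysis

### 4.1. Supporting results

**Lemma 1** (Lemma 3 of [2]). *Under Assumptions 1–3, for all $\mathbf u\in\mathcal K$,*

$$f_t(\mathbf x_t)-f_t(\mathbf u)\le\langle\mathbf g_t,\mathbf x_t-\mathbf u\rangle-\frac\beta2\langle\mathbf g_t,\mathbf x_t-\mathbf u\rangle^2.$$

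**Lemma 2** (Lemma 11 of [2]). *If $\|\boldsymbol\ell_t\|\le G$ for all $t$ and $A_t=\epsilon I_d+\sum_{s\le t}\boldsymbol\ell_s\boldsymbol\ell_s^\top$, then*

$$\sum_{t=1}^T\|\boldsymbol\ell_t\|^2_{A_t^{-1}}\le d\ln(1+G^2T/\epsilon).$$

The next lemma shows that the barrier loses only a rank-one quadratic in each round. This is the kind of term that exp-concavity can absorb.

**Lemma 3.** *Let $\|\mathbf z\|\le D$, $\|\boldsymbol\ell\|\le G$ and $\mathbf v=\nabla h_t(\mathbf z)$. For every $\mathbf z'$,*

$$h_{t+1}(\mathbf z')\ge h_t(\mathbf z)+\langle\mathbf v-\boldsymbol\ell,\mathbf z'-\mathbf z\rangle-\frac\beta8\langle\boldsymbol\ell,\mathbf z\rangle^2.$$

**Proof.** Let $W=G^2t-\|\mathbf v\|^2$ and $\delta=\frac\beta8\langle\boldsymbol\ell,\mathbf z\rangle$, so $|\delta|\le1/64$. Stationarity in (2) gives $2\mathbf v=\frac\beta8W\mathbf z$. Hence

$$G^2(t+1)-\|\mathbf v-\boldsymbol\ell\|^2\ge W+2\langle\mathbf v,\boldsymbol\ell\rangle=W(1+\delta)>0.$$

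So $\mathbf v-\boldsymbol\ell$ is feasible in the definition of $h_{t+1}$. Using $\ln(1+\delta)\ge\delta-\delta^2$, we get

$$h_{t+1}(\mathbf z')\ge\langle\mathbf v-\boldsymbol\ell,\mathbf z'\rangle+\frac8\beta\ln W+\langle\boldsymbol\ell,\mathbf z\rangle-\frac\beta8\langle\boldsymbol\ell,\mathbf z\rangle^2.$$

It remains to substitute $\frac8\beta\ln W=h_t(\mathbf z)-\langle\mathbf v,\mathbf z\rangle$. ∎

**Lemma 4.** *Under Assumptions 2 and 3, if all corrections are admissible, then Algorithm 1 satisfies, for all $\mathbf u\in\mathcal K$,*

$$\sum_{t=1}^T\big[\langle\boldsymbol\ell_t+\mathbf a_t,\mathbf x_t-\mathbf u\rangle+r(\mathbf x_t)-r(\mathbf u)\big]\le B_T+m\big(r(\mathbf u)-r(\mathbf x_1)\big)+\frac\beta4\sum_{t=1}^T\langle\boldsymbol\ell_t,\mathbf x_t-\mathbf u\rangle^2.$$

**Proof.** Fix $t$ and $\mathbf x,\mathbf y\in\mathcal K$. Put $p=\langle\boldsymbol\ell_t,\mathbf y-\mathbf y_t\rangle$ and $q=\langle\boldsymbol\ell_t,\mathbf x_t-\mathbf y_t\rangle$. Then $Q_{t+1}(\mathbf y)=Q_t(\mathbf y)+\frac\beta4(p-q)^2$.

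Optimality of $\mathbf y_t$ gives $\langle\nabla Q_t(\mathbf y_t)-\mathbf v_t,\mathbf y-\mathbf y_t\rangle\ge0$. Since $Q_t$ is quadratic,

$$Q_t(\mathbf y)-\langle\mathbf v_t,\mathbf y-\mathbf y_t\rangle\ge Q_t(\mathbf y_t)+\frac\beta4\|\mathbf y-\mathbf y_t\|^2_{A_{t-1}}.\tag{5}$$

Apply Lemma 3 with $\mathbf z=\mathbf x_t-\mathbf y_t$, $\mathbf z'=\mathbf x-\mathbf y$ and $\boldsymbol\ell=\boldsymbol\ell_t$. Then bound the terms in $\mathbf x$ by (3) and the terms in $\mathbf y$ by (5). This gives

$$\begin{aligned}\Psi_{t+1}(\mathbf x,\mathbf y)-r(\mathbf x)\ge{}&\Psi_t(\mathbf x_t,\mathbf y_t)+\langle\boldsymbol\ell_t+\mathbf a_t,\mathbf x_t\rangle\\&+p+\frac\beta4\|\mathbf y-\mathbf y_t\|^2_{A_{t-1}}+\frac\beta4(p-q)^2-\frac\beta8q^2.\end{aligned}$$

We have $q^2\le2(p-q)^2+2p^2$. Moreover, $\epsilon\ge64G^2$ implies $A_{t-1}-\boldsymbol\ell_t\boldsymbol\ell_t^\top\succeq\frac12A_t$. The second line is therefore at least

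$$p+\frac\beta8\|\mathbf y-\mathbf y_t\|_{A_t}^2\ge-\frac2\beta\|\boldsymbol\ell_t\|^2_{A_t^{-1}}.$$

Take $(\mathbf x,\mathbf y)=(\mathbf x_{t+1},\mathbf y_{t+1})$ for $t<T$ and $(\mathbf x,\mathbf y)=(\mathbf u,\mathbf u)$ for $t=T$. Summing over $t$ and applying Lemma 2,

$$\Psi_{T+1}(\mathbf u,\mathbf u)-r(\mathbf u)-\sum_{t=2}^Tr(\mathbf x_t)\ge\Psi_1(\mathbf x_1,\mathbf x_1)+\sum_{t=1}^T\langle\boldsymbol\ell_t+\mathbf a_t,\mathbf x_t\rangle-\frac{2d}\beta\ln(T+1).$$

The claim follows by substituting:

- $\Psi_1(\mathbf x_1,\mathbf x_1)=(m+1)r(\mathbf x_1)+h_1(\mathbf 0)$;
- $\boldsymbol\theta_{T+1}=-\sum_t(\boldsymbol\ell_t+\mathbf a_t)$;
- $h_{T+1}(\mathbf 0)-h_1(\mathbf 0)=\frac8\beta\ln(T+1)$;
- $Q_{T+1}(\mathbf u)\le\frac1{4\beta}+\frac\beta4\sum_t\langle\boldsymbol\ell_t,\mathbf x_t-\mathbf u\rangle^2$. ∎

All of our lower bounds use the following losses.

**Lemma 5.** *Let $z(\mathbf x)=\langle\mathbf w,\mathbf x-\mathbf u\rangle$ and*

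$$f(\mathbf x)=\frac{(1+2\alpha z(\mathbf x))^2}{4\alpha}=\frac1{4\alpha}+z(\mathbf x)+\alpha z(\mathbf x)^2.\tag{6}$$

*If $|2\alpha z|\le\delta\le1/4$ on $\mathcal K$, then $f$ is $\alpha$-exp-concave on $\mathcal K$ and $\|\nabla f\|\le(1+\delta)\|\mathbf w\|$ there.*

**Proof.** We have $\nabla f=(1+2\alpha z)\mathbf w$ and $\nabla^2f=2\alpha\mathbf w\mathbf w^\top$. Since $(5/4)^2<2$, it follows that $\nabla^2f\succeq\alpha\nabla f\nabla f^\top$. ∎

**Lemma 6.** *Suppose that in each of $n\ge5$ rounds an opponent presents a vector in $\mathbb R^2$. We can answer each with an orthogonal vector of norm at most $\sigma$ so that the sum $\mathbf Y$ of our answers satisfies*

$$\|\mathbf Y\|\le\sigma\sqrt n\qquad\text{and}\qquad\max\{Y_1,Y_2\}\ge\sigma\sqrt n/9.$$

**Proof.** Let $L=\sigma\sqrt{n/5}\ge\sigma$ and $\boldsymbol\nu=(1,1)/\sqrt2$, and let $\mathbf Y$ denote the running sum. While $\|\mathbf Y\|<L$, answer with an orthogonal vector $\boldsymbol\zeta$ of norm $\sigma$, signed so that $\langle\boldsymbol\zeta,\mathbf Y+2L\boldsymbol\nu\rangle\ge0$. Afterwards, answer $\mathbf 0$.

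Each nonzero answer increases $\|\mathbf Y+2L\boldsymbol\nu\|^2$ by at least $\sigma^2$. After $j$ of them,

$$\|\mathbf Y\|^2+4L\langle\mathbf Y,\boldsymbol\nu\rangle\ge j\sigma^2.$$

While $\|\mathbf Y\|<L$, the left side is less than $5L^2=n\sigma^2$. Hence the final sum satisfies $L\le\|\mathbf Y\|\le L+\sigma\le2L\le\sigma\sqrt n$.

The same inequality gives $\langle\mathbf Y,\boldsymbol\nu\rangle\ge-\|\mathbf Y\|^2/(4L)\ge-\|\mathbf Y\|/2$. Thus $\mathbf Y$ is within $120^\circ$ of $\boldsymbol\nu$, and so within $75^\circ$ of $\mathbf e_1$ or $\mathbf e_2$. Finally, $L\cos75^\circ\ge L/4\ge\sigma\sqrt n/9$. ∎

### 4.2. Proof of Theorem 1

The adversary will push one of two useful coordinates below the threshold, without ever letting the learner gain against a fixed comparator. The learner can resist only by paying a quadratic cost.

**The losses.** Let $\mathbf b=\mathbf e_1+\mathbf e_2$, $\mathbf u=\frac D3\mathbf b\in\mathcal B$ and $\sigma=G/5$. In round $t$, use (6) with

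$$\mathbf w_t=-\lambda\mathbf b+\boldsymbol\xi_t,\qquad\boldsymbol\xi_t\in\operatorname{span}(\mathbf e_1,\mathbf e_2),\qquad\|\boldsymbol\xi_t\|\le0.3\,G.$$

Then $\|\mathbf w_t\|\le G/2$, so Lemma 5 applies with $\delta=1/4$, and all gradients have norm at most $5G/8$.

Write $z_t=\langle\mathbf w_t,\mathbf x_t-\mathbf u\rangle$ and $P_t=\sum_{s\le t}z_s$. Since $\|\mathbf x_t\|_1\ge\langle\mathbf b,\mathbf x_t\rangle$ and $\|\mathbf u\|_1=\langle\mathbf b,\mathbf u\rangle$,

$$F_t(\mathbf x_t)-F_t(\mathbf u)\ge\langle\boldsymbol\xi_t,\mathbf x_t-\mathbf u\rangle+\alpha z_t^2.\tag{7}$$

With $\mathbf Z_t=\sum_{s\le t}(1+2\alpha z_s)\boldsymbol\xi_s$, we also have

$$\mathbf N_t:=\sum_{s\le t}\mathbf g_s+\lambda t\,\mathbf b=\mathbf Z_t-2\alpha\lambda P_t\,\mathbf b.\tag{8}$$

For $i\in\{1,2\}$, Definition 1 reads

$$\kappa G\sqrt t\le N_{t,i}\le2\lambda t-\kappa G\sqrt t\quad\Longrightarrow\quad x_{t+1,i}=0.\tag{9}$$

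**Free moves.** Let $\boldsymbol\zeta\in\operatorname{span}(\mathbf e_1,\mathbf e_2)$ be orthogonal to $\mathbf x_t-\mathbf u$, with $\|\boldsymbol\zeta\|\le\sigma$. For any multiple $\boldsymbol\xi_t$ of $\boldsymbol\zeta$, we have $z_t=\lambda\langle\mathbf b,\mathbf u-\mathbf x_t\rangle$ and $|2\alpha z_t|\le1/4$. We may therefore choose $\boldsymbol\xi_t=\boldsymbol\zeta/(1+2\alpha z_t)$, whose norm is at most $4\sigma/3<0.3\,G$. This *free move* adds $\boldsymbol\zeta$ to $\mathbf Z$, and the right side of (7) equals $\alpha z_t^2\ge0$.

**Stages.** Fix integers $t_1\ge G^2/\lambda^2$ and $J\ge1$. Set $t_0=0$ and $t_k=400^{k-1}t_1$, and suppose $2t_J\le T$. Stage $k$ consists of rounds $t_{k-1}+1,\dots,t_k$, in which we make free moves according to Lemma 6.

The earlier stages contribute a vector of norm at most $\sigma\sum_{j<k}\sqrt{t_j}\le\sigma\sqrt{t_k}/19$ to $\mathbf Z_{t_k}$. Put $H_k=G\sqrt{t_k}/100$. Since $\frac19\sqrt{399/400}-\frac1{19}>\frac1{20}$, some $i\in\{1,2\}$ satisfies

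$$H_k\le Z_{t_k,i}\le25H_k.$$

At the end of each stage $k\le J$, we test whether

$$2\alpha\lambda|P_{t_k}|\le H_k/4.\tag{10}$$

*Case 1: the test succeeds at some stage.* At the first such $k$, abandon the stages. Play $\boldsymbol\xi_t=-\sigma\mathbf e_i$ for $\lfloor H_k/(4G)\rfloor+1\le t_k$ rounds, and $\boldsymbol\xi_t=\mathbf 0$ afterwards.

Each round changes $N_{t,i}$ by at most $5G/8+\lambda<G$. By (8) and (10), for $t_k\le t\le t_k+H_k/(4G)$ we have $H_k/2\le N_{t,i}\le26H_k$. For these $t$, we also have $\kappa G\sqrt t\le G\sqrt{2t_k}/300\le H_k/2$ and $\lambda t\ge G\sqrt{t_k}=100H_k$.

So (9) forces coordinate $i$ to be zero in every round with $\boldsymbol\xi_t=-\sigma\mathbf e_i$. Each such round contributes at least $\sigma D/3$ in (7), and all other contributions are nonnegative. Therefore

$$R_T\ge\frac{H_k}{4G}\cdot\frac{GD}{15}\ge\frac{GD\sqrt{t_1}}{6000}.$$

*Case 2: the test fails at all $J$ stages.* Play $\boldsymbol\xi_t=\mathbf 0$ after round $t_J$. Let $V_j$ be the sum of $z_t^2$ over stage $j$. The failed test and the Cauchy–Schwarz inequality give, for every $k\le J$,

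$$\frac G{800\alpha\lambda}<\frac{|P_{t_k}|}{\sqrt{t_k}}\le\sum_{j\le k}20^{j-k}\sqrt{V_j}.$$

Square, sum over $k$, and apply Young's convolution inequality to obtain $JG^2/(800\alpha\lambda)^2\le(20/19)^2\sum_jV_j$. By (7),

$$R_T\ge\alpha\sum_jV_j\ge10^{-6}J\Lambda.$$

**Choice of parameters.** In both cases, $R_T\ge10^{-6}\min\{GD\sqrt{t_1},J\Lambda\}$. Let $X=GD\sqrt T/\Lambda$.

If $X\le4$, take $J=1$ and $t_1=\lfloor T/2\rfloor\ge T/4\ge G^2/\lambda^2$. The minimum is then at least $\Lambda X/4\ge\frac14\Lambda\ln(1+X)$.

If $X>4$, take $t_1=\lceil T/X\rceil$ and $J=1+\lfloor\log_{400}(X/4)\rfloor$. These are valid choices, because

$$T/X\ge T/X^2=\big(\Lambda/(GD)\big)^2\ge G^2/\lambda^2\qquad\text{and}\qquad2t_J\le(4T/X)(X/4)=T.$$

The minimum is at least $\Lambda\min\{\sqrt X,J\}$. Both $\sqrt X$ and $J$ are at least a universal constant times $\ln(1+X)$.

Finally, a deterministic algorithm can be simulated, so against it the losses can be fixed in advance. ∎

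### 4.3. Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2.** Combining Lemma 1 with Lemma 4 for $m=0$, $\boldsymbol\ell_t=\mathbf g_t$ and $\mathbf a_t=\mathbf 0$ gives $R_T\le B_T$. Statement (4) is (3).

Now let Assumption 4 hold, and suppose $|\sum_{s\le t}g_{s,i}|\le\lambda t-G\sqrt t$. The function $s\mapsto\lambda s-G\sqrt s$ is nonnegative at $s=t$, and hence increasing for $s\ge t$. Therefore

$$\Big|\sum_{s\le t}g_{s,i}+v_{t+1,i}\Big|<\lambda(t+1).$$

If $x_{t+1,i}$ were nonzero, setting it to zero would strictly decrease the objective in (4). ∎

**Proof of Proposition 1.** Use (6) with $\mathbf u=\mathbf 0$ and $\|\mathbf w_t\|\le\sigma:=G/(1+\alpha GD)$. By Lemma 5, these losses satisfy Assumptions 1 and 2.

In the first $n=\lfloor T/2\rfloor$ rounds, choose $\mathbf w_t\perp\mathbf x_t$ of norm $\sigma$ with $\langle\mathbf w_t,\sum_{s<t}\mathbf g_s\rangle\ge0$. Then $\mathbf g_t=\mathbf w_t$, the regret against $\mathbf 0$ is zero, and $\mathbf S=\sum_{s\le n}\mathbf g_s$ has norm at least $\sigma\sqrt n$.

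Fix $\gamma>0$ with $\kappa G\le(1-3\gamma)\sigma$. In the next $\lfloor\gamma\sigma\sqrt n/G\rfloor$ rounds, choose $\mathbf w_t=-\sigma\mathbf S/\|\mathbf S\|$. For large $n$, in each of these rounds the vector $\mathbf S'=\sum_{s<t}\mathbf g_s+\mathbf v_t$ satisfies

$$\|\mathbf S'-\mathbf S\|\le\gamma\sigma\sqrt n+(1-2\gamma)\sigma\sqrt n\le(1-\gamma)\|\mathbf S\|.$$

By (4), $\mathbf x_t=-\frac D2\mathbf S'/\|\mathbf S'\|$. Hence $f_t(\mathbf x_t)-f_t(\mathbf 0)\ge\langle\mathbf w_t,\mathbf x_t\rangle\ge\gamma\sigma D/4$. Choosing $\mathbf w_t=\mathbf 0$ in the remaining rounds gives $R_T=\Omega(\gamma^2GD\sqrt T)$. ∎

### 4.4. Proof of Theorem 3

Write $\boldsymbol\theta'_t=\boldsymbol\theta_t-\mathbf a_t$, with $\boldsymbol\theta'_0=\mathbf 0$. Let $\mathbf c_t=\boldsymbol\theta_t-\mathbf v_t-\mathbf n_t$, which lies in $[-\lambda\tau_t,\lambda\tau_t]^d$. We will use $\lambda\tau_t\ge2\lambda\sqrt{mt}=3G\sqrt t$.

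**Step 1: structure of the decision.** Since the zero correction is admissible, $\mathbf x_t$ maximizes over $\mathcal K$ the function

$$\langle\mathbf n_t,\mathbf x\rangle+\big[\langle\mathbf c_t,\mathbf x\rangle-\lambda\tau_t\|\mathbf x\|_1\big].$$

The bracket is never positive. By Assumption 4, the first term has a maximizer whose signs agree with those of $\mathbf n_t$ and which vanishes wherever $\mathbf n_t$ does. At that point the bracket is zero. Hence $\mathbf x_t$ maximizes each term separately, and

$$\langle\mathbf n_t,\mathbf x_t\rangle\ge\sum_i|n_{t,i}||u_i|\quad\text{for all }\mathbf u\in\mathcal K,\tag{11}$$

$$x_{t,i}\ne0\quad\Longrightarrow\quad c_{t,i}=\lambda\tau_t\operatorname{sign}(x_{t,i}).\tag{12}$$

**Step 2: the corrections are admissible.** We show by induction that $\rho_{t,i}\theta'_{t,i}\ge0$. This holds for $t=0$. For $t\ge1$ there are two cases.

*Case (a): $\rho_{t-1,i}\theta_{t,i}<0$.* By the induction hypothesis, zero lies between $\theta'_{t-1,i}$ and $\theta_{t,i}=\theta'_{t-1,i}-\ell_{t-1,i}$. So $|\theta_{t,i}|\le G$ and $|\theta_{t,i}-v_{t,i}|<\lambda\tau_t$. This gives $n_{t,i}=0$ and, by (12), $x_{t,i}=0$. The release $k_{t,i}$ moves both the state and the reservoir toward zero until one of them reaches it. Thus $\rho_{t,i}\theta'_{t,i}=0$ and $|\theta'_{t,i}-v_{t,i}|<\lambda\tau_t$.

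*Case (b): $\rho_{t-1,i}\theta_{t,i}\ge0$.* Here $k_{t,i}=0$ and $\theta'_{t,i}-v_{t,i}=c_{t,i}$. If $n_{t,i}=0$, neither the state nor the reservoir changes. If $n_{t,i}>0$, then $\theta_{t,i}>\theta'_{t,i}=\lambda\tau_t+v_{t,i}>0$, so $\rho_{t-1,i}\ge0$ and $\rho_{t,i}>0$. The case $n_{t,i}<0$ is symmetric.

This completes the induction. It also shows that $\boldsymbol\theta'_t-\mathbf v_t$ lies in $[-\lambda\tau_t,\lambda\tau_t]^d$ and agrees with $\mathbf c_t$ on the support of $\mathbf x_t$. Together with (12), this proves (3). Moreover,

$$|\theta'_{t,i}|\le\lambda\tau_t+G\sqrt{\tau_t}.\tag{13}$$

**Step 3: the rule holds.** The updates give $\omega_s(\boldsymbol\theta'_s-\boldsymbol\theta'_{s-1})=-\mathbf g_{s-1}-\omega_s\mathbf a_s$, where $\mathbf g_0=\mathbf 0$. Summation by parts yields

$$-\sum_{s<t}\mathbf g_s=\boldsymbol\rho_t+\omega_t\boldsymbol\theta'_t+\sum_{s<t}(\omega_s-\omega_{s+1})\boldsymbol\theta'_s.\tag{14}$$

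Suppose $x_{t,i}>0$, and write $\tau=\tau_t$. By Step 2 and (12), $\theta'_{t,i}\ge\lambda\tau-G\sqrt\tau>0$, and hence $\rho_{t,i}\ge0$. We insert this and (13) into (14), and use $\omega_s-\omega_{s+1}=\int_{\tau_s}^{\tau_{s+1}}|\varphi'|$:

$$-\sum_{s<t}g_{s,i}\ge(1+\varphi(\tau))(\lambda\tau-G\sqrt\tau)-\int_m^\tau|\varphi'(y)|\,(\lambda y+G\sqrt y)\,dy.$$

Since $|\varphi'(y)|=\frac{\sqrt m}4y^{-3/2}\ln\frac ym$, direct integration gives

$$\int_m^\tau|\varphi'(y)|\,y\,dy=\tau\varphi(\tau)-2\sqrt{m\tau}+m,\qquad\int_m^\tau|\varphi'(y)|\sqrt y\,dy=\frac{\sqrt m}8\ln^2\frac\tau m\le\sqrt\tau.$$

The last inequality is $x^2/8\le e^{x/2}$ for $x\ge0$. Using $\varphi\le1$, we conclude that

$$-\sum_{s<t}g_{s,i}\ge\lambda(\tau-m)+(2\lambda\sqrt m-3G)\sqrt\tau=\lambda t>\lambda(t-1).$$

The case $x_{t,i}<0$ is symmetric. So the algorithm is $0$-truncated.

**Step 4: the corrections add no regret.** Fix $i$. By Step 2, a deposit $n_{t,i}$ never has the sign opposite to the reservoir, and a release never takes the reservoir past zero. For each sign, therefore,

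$$\rho_{t,i}^\pm=\rho_{t-1,i}^\pm+\omega_t(n_{t,i}^\pm-k_{t,i}^\pm).$$

Since $\rho^\pm_{T,i}\ge0$ and $\omega_t\in[1,2]$, we get $0\le\sum_tk^\pm_{t,i}\le2\sum_tn^\pm_{t,i}$. Hence $|\sum_t(n^\pm_{t,i}-k^\pm_{t,i})|\le\sum_tn^\pm_{t,i}$, and so $|\sum_ta_{t,i}|\le\sum_t|n_{t,i}|$.

Releases occur only in case (a), so $\langle\mathbf k_t,\mathbf x_t\rangle=0$. With (11), for every $\mathbf u\in\mathcal K$,

$$\sum_t\langle\mathbf a_t,\mathbf x_t-\mathbf u\rangle\ge\sum_i|u_i|\Big(\sum_t|n_{t,i}|-\Big|\sum_ta_{t,i}\Big|\Big)\ge0.\tag{15}$$

**Step 5: the regret.** Let $\mathbf u$ minimize $\sum_tF_t$, and put $z_t=\langle\mathbf g_t,\mathbf x_t-\mathbf u\rangle$. Then

$$z_t-\langle\boldsymbol\ell_t,\mathbf x_t-\mathbf u\rangle\le\varphi(\tau_{t+1})|z_t|\le\frac\beta4z_t^2+\frac{\varphi(\tau_{t+1})^2}\beta.$$

Combine this with Lemmas 1 and 4, inequality (15), and $|\langle\boldsymbol\ell_t,\mathbf x_t-\mathbf u\rangle|\le|z_t|$. The quadratic terms cancel, leaving

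$$R_T\le B_T+m\,r(\mathbf u)+\frac1\beta\int_m^{m+T}\varphi(y)^2\,dy.$$

Comparing $\mathbf u$ with $\mathbf 0$ gives $r(\mathbf u)\le G\|\mathbf u\|\le GD/2\le1/(16\beta)$. With $L=\ln(1+T/m)$, the integral is at most $mL(1+L/2)^2$. The theorem follows from

$$\frac94\Big(\frac1{16}+L(1+L/2)^2\Big)\le(1+L)^3\qquad\text{and}\qquad L\le\ln(1+\lambda^2T/G^2).\qquad∎$$

### 4.5. Proof of Theorem 4

Use the losses of Section 4.2 with $\boldsymbol\xi_t=\sigma s_t(\mathbf e_1-\mathbf e_2)$, where $\sigma=1/5$ and the $s_t$ are independent uniform signs. Then $z_t=p_t+s_tq_t$, where

$$p_t=\lambda\langle\mathbf b,\mathbf u-\mathbf x_t\rangle,\qquad q_t=\sigma(x_{t,1}-x_{t,2}).$$

The decision $\mathbf x_t$ is independent of $s_t$. Put $V=\mathbb E\sum_tz_t^2=\mathbb E\sum_t(p_t^2+q_t^2)$ and $\mu=\lambda(1+V)$. By (7), $\mathbb E[R_T]\ge V/4$. It therefore suffices to prove $\mu\ge1/2500$.

Let $Y_t=\sum_{j\le t}(1+z_j/2)s_j$. Its increments have magnitude in $[3/4,5/4]$ and conditional mean $q_t/2$. By Cauchy–Schwarz,

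$$\mathbb EP_t^2\le TV,\qquad\mathbb EY_t^2\le2T(1+V).$$

Let $M=\sqrt{\lambda T}$. Since $\lambda^3T\ge1$, we have $M\ge1/\lambda\ge8$ and $T\ge512$.

By (8), one of the first two coordinates has $N_{t,i}=\sigma|Y_t|-\lambda P_t/2$. Also $|P_t|\le t/2$. Consider whether $N_{t,i}$ lies inside, above, or below $[0,2\lambda t]$. By (9), for each $t$ with $T/2\le t<T$, at least one of the following four events occurs.

**Event 1: $x_{t+1,1}=0$ or $x_{t+1,2}=0$.** As $\sigma\ge\lambda$, this implies

$$p_{t+1}^2+q_{t+1}^2\ge2\lambda^2\sum_{i\le2}(x_{t+1,i}-1/3)^2\ge2\lambda^2/9.$$

The expected number of such rounds is at most $9V/(2\lambda^2)\le\frac92\mu T$.

**Event 2: $\sigma|Y_t|>\lambda T/2$.** By Markov's inequality, this has probability at most $8\sigma^2(1+V)/(\lambda^2T)\le\mu$.

**Event 3: $\lambda P_t/2>\sigma M$.** This has probability at most $\lambda^2TV/(4\sigma^2M^2)\le\frac{25}4\mu$.

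**Event 4: $|Y_t|\le M$.** Let $\psi(y)=y^2/(4M)$ for $|y|\le2M$, and $\psi(y)=|y|-M$ otherwise. This function is convex, with $|\psi'|\le1$ and $0\le\psi(y)\le|y|$. On Event 4, both $Y_t$ and $Y_{t+1}$ lie in its quadratic region. Hence, for every $0\le t<T$,

$$\psi(Y_{t+1})-\psi(Y_t)\ge\psi'(Y_t)(Y_{t+1}-Y_t)+\frac{\mathbb 1\{|Y_t|\le M\}}{8M}.$$

Summing and taking expectations, the expected number of such rounds is at most

$$8M\Big(\mathbb E|Y_T|+\frac12\sum_t\mathbb E|q_t|\Big)\le16M\sqrt{T(1+V)}=16T\sqrt\mu.$$

There are at least $T/3$ rounds with $T/2\le t<T$. Adding the four bounds gives $1/3\le12\mu+16\sqrt\mu$, which implies $\mu\ge1/2500$. ∎

## 5. Conclusions

No algorithm can obey the truncation rule of RDA and keep the $\lambda$-independent regret bound of ProxONS. Under the conditions of Remark 3, the optimal regret with this rule is $\min\{GD\sqrt T,\,G^2/(\alpha\lambda^2)\}$ up to logarithmic factors. Lowering the threshold by $G/\sqrt t$ restores $O(d\log T)$ regret for every $\lambda$.

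Three questions remain open. For fixed $\lambda$, Theorems 1 and 3 differ by a factor of order $\log^2T$. The critical slack for the $\ell_1$ rule is only located between $1/300$ and $1$. For randomized algorithms on i.i.d. data, the dependence on $\lambda$ lies between $1/\lambda$ and $1/\lambda^2$. We have not optimized the constants or evaluated DANS experimentally.
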